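# Three Coexisting Leaders Guarantee a Pure Equilibrium in Tullock Contests

Claude

*Autonomous unpublished manuscript*

## Abstract

He et al. (2024) showed that deciding whether a Tullock contest with production functions $a_ix^{r_i}$ has a pure Nash equilibrium (PNE) is NP-hard. They attributed the hardness to the number of contestants with medium elasticity, $r_i\in(1,2]$. We ask *which* contestants, and which kind of heterogeneity, are responsible. Rank the contestants with $r_i>1$ by the largest aggregate production at which they can break even, and call the first three the *leaders*.

- **Efficient Regimes.** Suppose that the three leaders *coexist*: all three are active in a PNE of the contest formed by them and the contestants with $r_i\le1$. Then the whole contest has a PNE, whatever the number and elasticities of the others. For bounded parameters, a greedy algorithm finds an $\varepsilon$-PNE in time polynomial in the input length and $\log(1/\varepsilon)$. When all contestants share one elasticity $r$, we give a closed-form necessary and sufficient condition for existence. For $1<r\le1.686$ it reads $a_2\ge(r-1)a_1$, where $a_1\ge a_2$ are the two largest efficiencies.
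- **Hard Regime.** Existence is NP-hard when only the first two leaders are promised to coexist. It is also NP-hard with just two distinct elasticities, one of them part of the input. In terms of the spread $\rho$, the ratio of the largest to the smallest positive value of $1-1/r_i$, the high-precision search problem is solvable in polynomial time of degree $O(\rho)$. This order is optimal under the Exponential Time Hypothesis.

## 1 Introduction

Patent races, lobbying campaigns and proof-of-work mining all award a prize with a probability that depends on sunk effort, and the contest of Tullock (1980) is their standard model. Many such competitions have economies of scale. A contestant then either enters with a substantial effort or stays out. Best responses jump, and a pure equilibrium may fail to exist.

He, Yao, Yu, Qiu, Li and Xu (2024) turned this discontinuity into a hardness theorem by encoding Subset Sum in the entry decisions. They concluded that complexity is governed by the number $m$ of contestants with elasticity in $(1,2]$. They also remarked that letting elasticities differ across contestants should make no fundamental difference to complexity. On this reading, a large market with mild economies of scale is the hard case.

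Their reduction, however, gives each Subset Sum item its own elasticity. It also uses one special contestant, of unbounded elasticity, who cannot be active together with anyone else. This suggests a question:

> *Does the hardness come from the crowd of medium-elasticity contestants, or does it need a conflict at the top and a variety of elasticities?*

We show that it needs both. One inequality, saying that three leaders can be active together, guarantees an equilibrium however large the crowd is. With a common elasticity, existence is decidable in polynomial time even when $m=n$. Hence, unless $\mathrm P=\mathrm{NP}$, heterogeneous elasticities do change the complexity of the problem. Both results are sharp: NP-hardness returns with two coexisting leaders, and with two elasticities.

**Related Literature.** With concave production there is a unique PNE (Szidarovszky and Okuguchi, 1997). With increasing returns, Pérez-Castrillo and Verdier (1992) treat identical contestants, and Nti (1999) gives the existence condition for two asymmetric contestants with a common elasticity. Cornes and Hartley (2005) study existence and multiplicity through share correspondences. Their characterization of equilibria is our starting point, but it leaves a search over sets of active contestants. To our knowledge, no closed-form necessary and sufficient condition was known for $n$ asymmetric contestants.

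The closest work is He et al. (2024). Besides hardness, they give a high-precision algorithm for $m=O(\log n)$ and an approximation scheme polynomial in $1/\varepsilon$. Our algorithms are polynomial in $\log(1/\varepsilon)$ on classes where $m$ is unrestricted. Our reductions borrow their idea of aligning many exit thresholds with one entry threshold. Building hard instances around a small game without a PNE is also a familiar method (e.g., Dunkel and Schulz, 2008). Bichler, Ghosh and Sahitaj (2026) study the different problem of mixed equilibria with discrete efforts.

Our existence proof is related to the backward-reaction argument of Novshek (1985) for strategic substitutes; see also Dubey, Haimanko and Zapechelnyuk (2006). Their theorems do not apply here, because a contest favorite responds to tougher rivals by working harder (Dixit, 1987). The new step is that two underdogs with increasing returns always outweigh this response.

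## 2 The Model and Overview of Our Results

There are $n\ge2$ contestants and a prize normalized to $1$. Contestant $i$ has efficiency $a_i>0$ and elasticity $r_i>0$. It chooses an effort $x_i\ge0$ and receives
$$
u_i(\boldsymbol x)=\frac{a_ix_i^{r_i}}{\sum_j a_jx_j^{r_j}}-x_i .
$$
If all efforts are zero, the prize is split equally. A profile is an **$\varepsilon$-PNE** if no unilateral deviation gains more than $\varepsilon$, and a **PNE** if this holds with $\varepsilon=0$.

We call $\mathcal I^1=\{i:r_i\le1\}$ the *concave* contestants and $\mathcal I^2=\{i:r_i>1\}$ the *convex* ones. Put $\theta_i=1-1/r_i$. A convex contestant has an **exit threshold** and an **entry threshold**,
$$
\overline A_i=a_i\theta_i^{\,r_i-1},\qquad \underline A_i=(1-\theta_i)\overline A_i .
$$
Number the convex contestants so that $\overline A_1\ge\overline A_2\ge\cdots$, breaking ties arbitrarily. The first three are the **leaders**. The **spread** is
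$$
\rho=\frac{\max_{i\in\mathcal I^2}\theta_i}{\min_{i\in\mathcal I^2}\theta_i},
$$
with $\rho=1$ if $\mathcal I^2$ is empty.

In computational statements the parameters are rationals in binary. For the algorithms we assume, as He et al. do, that they lie in a fixed interval $[\underline c,\bar c]\subset(0,\infty)$. Our hard instances also have bounded parameters. The existence criteria need neither assumption.

> **Summary of Main Results**
>
> - **Coexisting leaders (Theorem 1).** If the three leaders coexist, a PNE exists and can be approximated to high precision in polynomial time.
> - **One elasticity (Theorem 2).** Existence has a closed-form characterization.
> - **Hardness (Theorem 4 and Corollary 2).** Every fixed contest without a PNE extends to an NP-hard family. Two coexisting leaders, or two elasticities, are compatible with hardness.
> - **Spread (Theorems 3 and 5).** The search problem of Section 3.1 takes time $n^{12\rho}$ times a polynomial. Under the Exponential Time Hypothesis (ETH), the exponent cannot be $o(\rho)$.

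**Remarks on the Model.** The common-elasticity case is the classical one, axiomatized by Clark and Riis (1998). It includes unequal valuations $v_i$: rescaling efforts replaces $a_i$ by $a_iv_i^{r}$.

## 3 Warm-up: Shares, Supports and Crowding Out

### 3.1 Equilibria in Terms of Shares

Let $A>0$ denote aggregate production. The first-order condition of a contestant with share $\sigma$ is
$$
A=\phi_i(\sigma):=a_ir_i^{r_i}(1-\sigma)^{r_i}\sigma^{r_i-1}. \tag{1}
$$
The *share function* $\sigma_i(A)$ is defined as follows.

- If $r_i<1$, it is the solution of (1) in $(0,1)$.
- If $r_i=1$, it is $\max\{0,1-A/a_i\}$.
- If $r_i>1$, it is the solution in $[\theta_i,1)$. This is defined for $A\le\overline A_i$, and $\sigma_i(\overline A_i)=\theta_i$.

Each $\sigma_i$ is continuous and nonincreasing. The corresponding production is $y_i(A)=A\sigma_i(A)$, and the effort is $r_i\sigma_i(1-\sigma_i)$.

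For $S\subseteq\mathcal I^2$ define
$$
F_S(A)=\sum_{i\in\mathcal I^1\cup S}\sigma_i(A),\qquad
L_S=\max_{j\in\mathcal I^2\setminus S}\underline A_j,\qquad
U_S=\min_{i\in S}\overline A_i .
$$
An empty maximum is $0$ and an empty minimum is $\infty$. We use the limits $F_S(0)=|\mathcal I^1\cup S|$ and $F_\emptyset(\infty)=0$. Call $S$ **admissible at $A$** if $L_S\le A\le U_S$.

**Fact 1** (Cornes and Hartley, 2005; He et al., 2024, Fact 1 and Proposition 2). *Producing $y_i(A)$ is a best response to rival production $(1-\sigma_i(A))A$. For convex $j$, zero effort is a best response to rival production $A>0$ if and only if $A\ge\underline A_j$. The PNEs correspond exactly to the pairs $(S,A)$ with $A>0$, $S$ admissible at $A$, and $F_S(A)=1$. Here $S$ is the set of active convex contestants.*

Following the approximate solutions of He et al., for $0\le\eta<1$ we call $S$ an **$\eta$-support** if it is admissible at some $A>0$ with $|F_S(A)-1|\le\eta$. By continuity and monotonicity, this is equivalent to
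$$
L_S\le U_S,\qquad F_S(L_S)\ge1-\eta,\qquad F_S(U_S)\le1+\eta. \tag{2}
$$
A PNE exists if and only if a $0$-support exists. The problem **Search** is: given a contest and a rational $\eta>0$, output an $\eta$-support or correctly report that there is no PNE.

**Lemma 1** (Numerics). *Each of the following takes time polynomial in the input length and $\log(1/\eta)$:*

1. *comparing two thresholds exactly;*
2. *evaluating $F_S$ at a threshold in its domain to within $\eta$;*
3. *turning an $\eta$-support into an $O(\sqrt\eta)$-PNE.*

**Definition 1** (Coexistence). A nonempty set $S\subseteq\mathcal I^2$ **coexists** if $F_S(U_S)\le1$.

For $|S|\ge2$, this says that the contest restricted to $\mathcal I^1\cup S$ has a PNE with all of $S$ active. Nonempty subsets of a coexisting set coexist.

### 3.2 The Crowding-Out Property

Call $S\subseteq\mathcal I^2$ **crowded** if it has at least three members, or has two members with equal elasticity. Supersets of crowded sets are crowded.

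**Lemma 2** (Crowding out). *Let $S$ be crowded, let $0<A\le A'\le U_S$, and suppose $F_S(A)\le1$. Then $A'F_S(A')\le AF_S(A)$.*

**Key Insight: Entry Is Never Regretted.** Lemma 2 says that a crowded group does not raise its total production when competition intensifies, although its favorite may. Let $S$ be crowded, and let $j\in\mathcal I^2\setminus S$ satisfy $\overline A_j\le U_S$ and $F_S(\underline A_j)\le1$. Then
$$
F_{S\cup\{j\}}(\overline A_j)=F_S(\overline A_j)+\theta_j\le\frac{\underline A_j}{\overline A_j}+\theta_j=1. \tag{3}
$$
So a lower-ranked outsider who wants to enter can coexist with all the incumbents.

We also need a bound on the share of a contestant whose participation is optional.

**Lemma 3.** *If $i\in\mathcal I^2$ and $\underline A_i\le A\le\overline A_i$, then $\sigma_i(A)\le4\theta_i$.*

The three lemmas are proved in Appendix A.

## 4 Tractable Regimes with Many Medium-Elasticity Contestants

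No result in this section restricts $m$. Proofs are in Appendix B.

### 4.1 Coexisting Leaders

**Theorem 1** (Three leaders suffice). *Suppose that $\{1,2,3\}$ coexists, or that $\{1,2\}$ coexists and $r_1=r_2$. Then the contest has a PNE in which these leaders are active. An $\varepsilon$-PNE can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

The proof offers entry to each remaining convex contestant once, in order of rank. By (3), nobody who is admitted ever has to leave.

> **Algorithm 1: Greedy entry with tolerance $\eta$**
>
> 1. Let $S$ be the coexisting leaders, and set $L\leftarrow0$.
> 2. Take each remaining $j\in\mathcal I^2$ in order of nonincreasing $\overline A_j$. If $\underline A_j\le L$, skip $j$. Otherwise certify one of the following inequalities and act on it:
>    - $F_S(\underline A_j)\le1$: add $j$ to $S$;
>    - $F_S(\underline A_j)\ge1-\eta$: set $L\leftarrow\underline A_j$.
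> 3. Return $S$.

For example, suppose that all elasticities lie in $(1,2]$. Two copies of contestant $1$ coexist, since $2\theta_1\le1$. Thus every such contest has a PNE once its top contestant is duplicated. Large random markets also meet the hypothesis of the theorem.

**Corollary 1.** *Draw the pairs $(a_i,r_i)$ independently from a fixed distribution with $a_i$ bounded and $1<r_i\le\bar r<3/2$. With probability tending to $1$ as $n\to\infty$, the leaders coexist and a PNE exists.*

### 4.2 A Closed-Form Criterion for a Common Elasticity ($r_i=r,\ \forall i$)

A PNE always exists for $r\le1$. It never exists for $r>2$, since two active contestants would each need a share above $1/2$. For the remaining range, put
$$
H(a,b)=(a+b)\left(\frac{r\,ab}{(a+b)^2}\right)^{r}.
$$

**Theorem 2.** *Let all contestants have elasticity $r\in(1,2]$, with $a_1\ge\dots\ge a_n$. A PNE exists if and only if at least one of the following holds:*

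- **(C1)** $a_2\ge(r-1)a_1$;
- **(C2)** *for some $2\le i<n$, both $a_{i+1}\ge(r-1)a_i$ and $H(a_i,a_{i+1})\ge a_1(r-1)^{r-1}/r^r$.*

*In particular, existence is decidable exactly in polynomial time. Let $r^*\approx1.6864$ be the root in $(1,2)$ of $2(r/2)^{2r}(r-1)^{2-r}=1$. Condition (C1) alone characterizes existence for all such contests if and only if $r\le r^*$.*

Condition (C1) is Nti's condition for the duel between the two strongest contestants. So for $r\le r^*$, the other $n-2$ contestants have no effect on existence. Above $r^*$ there is exactly one further possibility: two weaker contestants compete hard enough to keep the strongest out.

### 4.3 Bounded Spread

When the leaders do not coexist, there is little room for anyone else.

**Theorem 3.** *If the three leaders do not coexist, then every PNE has fewer than $12\rho$ active convex contestants besides the leaders. Consequently, on every contest, Search can be solved in time $n^{12\rho}$ times a polynomial in the input length and $\log(1/\eta)$.*

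By Lemma 1, a bound of the same form suffices to output an $\varepsilon$-PNE or correctly report that no PNE exists.

## 5 The Intractable Regime: Sharpness of the Conditions

We now show that the conditions of Section 4 are sharp. Proofs are in Appendix C.

### 5.1 Every Failure of Existence Yields Hardness

**Theorem 4.** *Fix any contest $\mathcal G_0$ with rational parameters and no PNE. It is NP-hard to decide whether a given extension of $\mathcal G_0$ has a PNE. This holds even if all added contestants share a single elasticity in $(1,3/2]$, given as part of the input.*

In a contest without a PNE, the total share of the contestants who must participate jumps over $1$ at some aggregate. We add contestants who drop out just above that aggregate, so they must fill the gap almost exactly. Their efficiencies encode the Subset Sum items.

**Corollary 2.** *Deciding existence is NP-hard in each of the following classes:*

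1. *contests with at most two distinct elasticities, both in $(1,1+\xi]$, for any fixed $\xi>0$;*
2. *contests with all elasticities in $(1,2]$ in which $\{1,2\}$ coexists.*

More generally, fixing the top of the contest leaves only three possibilities.

**Corollary 3** (Trichotomy). *Fix a rational contest $\mathcal H$ with at least one convex contestant, and let $U$ be its least exit threshold. Consider its extensions by convex contestants with rational parameters and exit thresholds below $U$. Either all of them have a PNE, or none does, or deciding which do is NP-hard.*

### 5.2 The Dependence on the Spread Is Optimal

**Theorem 5.** *Deciding existence is W[1]-hard when parameterized by $\lceil\rho\rceil$. Under ETH, neither this problem nor Search can be solved in time $\ell^{o(\rho)}$, where $\ell$ is the input length, including the encoding of $\eta$. Both statements hold with all elasticities in $(1,2]$.*

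## 6 Discussion

Many medium-elasticity contestants do not by themselves make a contest hard. Hardness also requires leaders who cannot all coexist, and contestants whose minimum viable shares $\theta_i$ are of very different sizes.

Two questions remain. First, which leading *pairs* with unequal elasticities guarantee existence? Second, is exact existence in NP for general elasticities? Checking (2) with $\eta=0$ means comparing a long sum of algebraic numbers with $1$, and we do not know how to do this in polynomial time. For this reason Theorem 3 is stated for Search, and we claim NP-hardness rather than NP-completeness.

# Appendix

Appendix A proves the lemmas of Section 3, Appendix B the positive results, and Appendix C the hardness results.

## A Structural Properties of Shares

Wherever $\sigma_i=\sigma_i(A)>0$, put $D_i=1-\theta_i(1-\sigma_i)/\sigma_i$. Logarithmic differentiation of (1) gives
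$$
-\frac{d\sigma_i}{d\ln A}=\frac{1-\sigma_i}{r_iD_i},\qquad
y_i'(A)=\sigma_i+\frac{d\sigma_i}{d\ln A}=\frac{2\sigma_i-1}{D_i}. \tag{4}
$$
For concave $i$ we have $D_i\ge1$. For convex $i$, the bounds $\theta_i\le\sigma_i<1$ give $\theta_i\le D_i<1$. Hence
$$
\frac{1-\sigma_i}{r_i}\le-\frac{d\sigma_i}{d\ln A}\le\frac1{\theta_i}\qquad(i\in\mathcal I^2). \tag{5}
$$

### A.1 Proof of Lemma 2

On $[A,A']$, the shares of $\mathcal I^1\cup S$ sum to at most $1$. Their total production is continuous. It is differentiable except at the finitely many points where a contestant with $r_i=1$ reaches share zero. We show that its derivative is nonpositive elsewhere.

By (4), each contestant with share at most $1/2$ has $y_i'\le0$. So suppose some contestant $f$ has $\sigma_f>1/2$. There is only one such contestant. Since $\theta_f<1$, we have $D_f>(2\sigma_f-1)/\sigma_f$, and therefore $y_f'<\sigma_f$.

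*Case 1: $S$ has two members $p,q$ other than $f$.* Since $D_p,D_q\in(0,1)$ and $\sigma_p+\sigma_q\le1-\sigma_f$,
$$
y_p'+y_q'\le(2\sigma_p-1)+(2\sigma_q-1)\le-2\sigma_f .
$$
The total derivative is therefore negative.

*Case 2: $S=\{f,p\}$ with $\theta_f=\theta_p>0$.* Since $\sigma_p<\sigma_f$, we have $0<D_p\le D_f$. Also $0<2\sigma_f-1\le1-2\sigma_p$. Thus $y_f'\le-y_p'$, and the total derivative is nonpositive.

As $S$ is crowded, these cases are exhaustive. ∎

### A.2 Proof of Lemma 3

Write $\theta=\theta_i$. The claim is trivial for $\theta\ge1/4$. Otherwise convexity gives $4^\theta\le1+2\theta$, so
$$
\left(\frac{\phi_i(4\theta)}{\underline A_i}\right)^{1/r_i}
=\frac{(1-4\theta)\,4^\theta}{(1-\theta)^{2-\theta}}
\le\frac{1-2\theta-8\theta^2}{(1-\theta)^2}\le1 .
$$
Thus $\phi_i(4\theta)\le A$. Since $\phi_i$ strictly decreases on $[\theta,1)$, we get $\sigma_i(A)\le4\theta$. ∎

### A.3 Proof of Lemma 1

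**Comparisons.** We use the following consequence of bounds on linear forms in logarithms (Etessami, Stewart and Yannakakis, 2014). For fixed $k$, two products of $k$ powers, with positive integer bases and exponents given in binary, can be compared in polynomial time. Clearing denominators extends this to positive rational bases and rational exponents. Each threshold is such a product.

**Evaluation.** By (4) and (5), each $\sigma_i$ is Lipschitz in $\ln A$, with constant $1/\theta_i$ if $i$ is convex and $1/r_i$ otherwise. These constants have polynomial bit length. Bisection on the logarithm of (1), at polynomial precision, therefore computes each share to within $\eta/n$.

**Conversion.** Let $S$ be an $\eta$-support. Bisection finds $A\in[L_S,U_S]$ with $|F_S(A)-1|\le2\eta$. We represent $A$ as a rational convex combination of the endpoints, after two truncations:

- If $L_S=0$, start from a positive constant, below all thresholds, at which every share is at least $1/2$.
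- If $U_S=\infty$, stop at $\sum_ia_i$. This exceeds all thresholds, and $F_\emptyset\le1$ there because concave contestants have $y_i\le a_i$.

Give each $i\in\mathcal I^1\cup S$ the effort $r_i\sigma_i(1-\sigma_i)$. Give the others zero effort, and set $\sigma_i=0$ for them. By Fact 1, every effort is a best response to rival production $V_i=(1-\sigma_i)A$. The actual rival production differs from $V_i$ by at most $2\eta A$.

If $1-\sigma_i\ge\sqrt\eta$, this is a relative change of at most $2\sqrt\eta$. It changes $y/(y+V_i)$ by $O(\sqrt\eta)$, uniformly in $y\ge0$, so $i$ can gain only $O(\sqrt\eta)$.

If $1-\sigma_i<\sqrt\eta$, then $i$ already earns at least
$$
\frac{\sigma_i}{1+2\eta}-r_i\sqrt\eta=1-O(\sqrt\eta),
$$
and no deviation earns more than $1$.

Finally, round the efforts to rationals so that each effort moves by at most $\eta$ and each production by at most $\eta A/n$. Polynomially many bits suffice, and both estimates remain valid. ∎

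## B Proofs for the Tractable Regimes

### B.1 Proof of Theorem 1

We prove slightly more: if the initial set of leaders is crowded and satisfies $F_S(U_S)\le1+\eta$, then Algorithm 1 returns an $\eta$-support. The algorithm maintains the invariants
$$
L\le U_S,\qquad F_S(L)\ge1-\eta,\qquad F_S(U_S)\le1+\eta .
$$
They hold initially because $F_S(0)\ge2$. When $j$ is considered, $S$ is crowded, and the ordering gives $\underline A_j<\overline A_j\le U_S$.

- If $j$ is skipped, nothing changes.
- If $L$ is raised to $\underline A_j$, the first invariant follows from the ordering and the second is the certified inequality. The third is unchanged.
- If $j$ is added, the new $U_S$ is $\overline A_j>\underline A_j>L$. The value $F_S(L)$ increases, and the third invariant follows from (3).

At termination, $L$ is the largest entry threshold of an excluded contestant, or $0$ if there is none. So $L=L_S$, and (2) holds.

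Taking $\eta=0$ proves existence. For $\eta>0$, evaluating $F_S(\underline A_j)$ to within $\eta/2$ certifies one of the two inequalities. Lemma 1, with $\eta$ a small constant multiple of $\varepsilon^2$, gives the algorithmic claim. ∎

### B.2 Proof of Corollary 1

For a contestant with $\theta_i=\theta<1/3$,
$$
\left(\frac{\phi_i(1/3)}{\overline A_i}\right)^{1/r_i}=\frac{2\,(3\theta)^{-\theta}}{3(1-\theta)} .
$$
This is less than $1$ because $\phi_i$ strictly decreases on $[\theta,1)$. It extends continuously to the value $2/3$ at $\theta=0$. By compactness of $[0,1-1/\bar r]$, there is a constant $\kappa<1$ with $\phi_i(1/3)\le\kappa\overline A_i$ for every $i$.

The exit thresholds are bounded, positive and i.i.d., so $\overline A_3/\overline A_1\to1$ almost surely. Once $\overline A_3\ge\kappa\overline A_1$, each leader has share at most $1/3$ at $\overline A_3$. There are no concave contestants, so the leaders coexist. ∎

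### B.3 Proof of Theorem 2

**Step 1: Pairs.** Let $a_i\ge a_j$. If $\sigma_i(A)+\sigma_j(A)=1$, the two efforts $r\sigma(1-\sigma)$ are equal. The shares are then $a_i/(a_i+a_j)$ and $a_j/(a_i+a_j)$, and $A=H(a_i,a_j)$. Conversely, these shares solve (1) at this $A$. They are both at least $1-1/r$ exactly when $a_j\ge(r-1)a_i$. So $\{i,j\}$ coexists if and only if $a_j\ge(r-1)a_i$, which is the condition of Nti (1999).

**Step 2: Sufficiency.** Under (C1), Theorem 1 applies. Under (C2), the pair $\{i,i+1\}$ coexists with aggregate at least $\underline A_1$. This is the largest entry threshold, so the pair is a $0$-support.

**Step 3: Necessity.** Suppose that (C1) fails and $(S,A)$ is a PNE. Then $|S|\ge2$ and $S$ coexists. By Step 1, no pair containing $1$ coexists, so $1\notin S$. Hence $\underline A_1\le A\le\overline A_2$, which gives
$$
a_1\le ra_2<r(r-1)a_1 .
$$
It follows that $r>3/2$, so each active share exceeds $1/3$. Thus $S=\{i,j\}$ with $2\le i<j$, and $a_{i+1}\ge a_j\ge(r-1)a_i$. Both factors of $H(a,b)$ increase in $b$ on $(0,a]$. Therefore
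$$
H(a_i,a_{i+1})\ge H(a_i,a_j)=A\ge\underline A_1,
$$
and (C2) holds. The $O(n)$ comparisons in (C1) and (C2) take polynomial time by the result quoted in Appendix A.3.

**Step 4: The threshold.** Let $h(r)=2(r/2)^{2r}(r-1)^{2-r}$. For $i\ge2$ we have $H(a_i,a_{i+1})\le2a_2(r/4)^r$, with equality if $a_i=a_{i+1}=a_2$. So (C2) together with $a_2<(r-1)a_1$ implies $h(r)>1$. Conversely, if $h(r)>1$, taking $a_2=a_3$ slightly below $(r-1)a_1$ gives (C2) without (C1).

Finally, $h(1^+)=0$, $h(2)=2$, and on $(1,2]$
$$
(\ln h)'=2+2\ln(r/2)-\ln(r-1)+\frac{2-r}{r-1}>0 .
$$
Hence $h(r)>1$ exactly when $r>r^*$. ∎

### B.4 Proof of Theorem 3

Let $P=\{1,2,3\}$, and let $(S,A)$ be a PNE with $S\not\subseteq P$. Then $A\le\overline A_3$. Each leader outside $S$ has $\underline A_i\le A$, so Lemma 3 applies to it. If $P$ does not coexist, then
$$
1<F_P(\overline A_3)\le F_P(A)
=1-\sum_{i\in S\setminus P}\sigma_i(A)+\sum_{i\in P\setminus S}\sigma_i(A)
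\le1-|S\setminus P|\min_{i\in\mathcal I^2}\theta_i+12\max_{i\in\mathcal I^2}\theta_i .
$$
Thus $|S\setminus P|<12\rho$.

For the algorithm, Lemma 1 gives a polynomial-time test of (2) that accepts every $0$-support and accepts only $\eta$-supports. If $|\mathcal I^2|<3$, test all subsets. Otherwise, certify either $F_P(\overline A_3)\le1+\eta$ or $F_P(\overline A_3)>1$.

In the first case, Algorithm 1 returns an $\eta$-support by Appendix B.1. In the second, test the $O(n^{12\rho})$ sets with $|S\setminus P|<12\rho$. If none is accepted, there is no PNE. ∎

## C Hardness Proofs

### C.1 The Gap in a Contest without a PNE

Fix a rational contest $\mathcal G_0$ without a PNE. In this subsection and the next, constants hidden in $O(\cdot)$ depend only on $\mathcal G_0$.

Each of the finitely many sets strictly violates one of the inequalities (2) at $\eta=0$. So $\mathcal G_0$ has no $\eta_0$-support for some constant $\eta_0>0$.

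Let $M(A)=\{i\in\mathcal I^2:\underline A_i>A\}$. This set is admissible at $A$ and is contained in every set admissible at $A$. The function $\Phi(A)=F_{M(A)}(A)$ is nonincreasing and right-continuous. It is at least $3/2$ near $0$, tends to $0$ at infinity, and avoids $[1-\eta_0,1+\eta_0]$. It therefore jumps over this interval at some entry threshold $A^\circ$:
$$
\Phi(A)>1+\eta_0\quad\text{for }A<A^\circ,\qquad g:=1-\Phi(A^\circ)\in(0,1]. \tag{6}
$$

Write $M=M(A^\circ)$. For $T$ admissible at $A^\circ$, put
$$
\lambda_T=\frac{1-F_T(A^\circ)}{g}.
$$
Then $\lambda_M=1$, and $\lambda_T<1$ for $T\ne M$.

Choose $\delta_0>0$ so that no entry threshold lies in $(A^\circ,A^\circ e^{\delta_0}]$. Then $M$ is admissible throughout $[A^\circ,A^\circ e^{\delta_0}]$. Moreover, any set admissible somewhere in this interval is admissible at $A^\circ$.

Let $\|\cdot\|$ denote distance to the nearest integer. Fix a rational $c\in(0,1]$ with $3c\le\|\lambda_T\|$ whenever $0<\lambda_T<1$. Call an integer $K\ge4$ **good** if $\|K\lambda_T\|\ge c$ for all such $T$. For good $K$, every $T$ admissible at $A^\circ$, and every integer $j\ge1$,
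$$
|j-K\lambda_T|<c\quad\Longrightarrow\quad T=M\ \text{ and }\ j=K. \tag{7}
$$

**Lemma 4.** *Given $N\ge3$, a good $K$ with $N<K\le N^{O(1)}$ can be found in time $N^{O(1)}$.*

*Proof.* Let $d=O(1)$ be the number of sets $T$ with $0<\lambda_T<1$. By Dirichlet's simultaneous approximation theorem, some $1\le q\le\lceil N/c\rceil^d$ has $\|q\lambda_T\|\le c/N$ for all of them. A numerical search therefore finds a $q$ in this range with all $\|q\lambda_T\|\le2c/N$. Then $K=Nq+1$ satisfies $\|K\lambda_T\|\ge3c-2c=c$. ∎

### C.2 The Embedding Lemma

**Lemma 5.** *Fix $\mathcal G_0$ as above and a constant $\Lambda>A^\circ$. Suppose we are given nonnegative integers $z_1,\dots,z_N,Z$, a good $K\le N$, and values $z_i^0\in\{0,z_i\}$ such that fewer than $K$ indices have $z_i^0\ne z_i$. In polynomial time we can construct $N$ new contestants and a rational $\beta>0$ with the following properties.*

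1. *New contestant $i$ has $\theta_i\in[\frac{g}{2K},\frac{4g}{3K}]$, $\overline A_i<\Lambda$ and $a_i\in[A^\circ,3A^\circ]$. Contestants with equal $z_i^0$ have equal elasticity.*
2. *If some $K$ of the $z_i$ sum to $Z$, the extended contest has a PNE.*
3. *Otherwise, the extended contest has no $\beta$-support.*

*Proof.* **Construction.** Let $W=1+Z+\sum_iz_i$. Let $\mu>0$ be a sufficiently small rational constant, depending only on $\mathcal G_0$ and $\Lambda$. Set
$$
\gamma=\frac{\mu}{K^2W},\qquad \delta=\frac{\mu\gamma}{K^2},\qquad \beta=\frac{\mu\delta}{K},\qquad B=A^\circ e^{\delta}.
$$
Choose a rational $\theta$ with
$$
1-(K+1)\beta\le F_M(B)+K\theta+\gamma Z\le1-K\beta. \tag{8}
$$
Give new contestant $i$ the elasticity $1/(1-\theta_i)$, where $\theta_i=\theta+\gamma z_i^0$. Using (1), choose a rational $a_i$ such that $B\le\overline A_i$ and
$$
\theta+\gamma z_i\le\sigma_i(B)\le\theta+\gamma z_i+\beta. \tag{9}
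$$
This is possible because $\theta+\gamma z_i\ge\theta_i$.

**Estimates.** The old share functions are $O(1)$-Lipschitz in $\ln A$. So (8) gives $K\theta=g+O(\gamma W)$. Hence both $\theta_i$ and $\sigma_i(B)$ equal $g/K+O(\gamma W)$.

Since $\gamma W=\mu/K^2$, for small $\mu$ both lie in $[\frac g{2K},\frac{4g}{3K}]\subseteq(0,\frac13]$. In particular $r_i\le3/2$. The upper bound in (5) gives $\sigma_i(A^\circ)\le\sigma_i(B)+2K\delta/g\le1/2$. Therefore, throughout $[A^\circ,\overline A_i]$,
$$
\frac13\le-\frac{d\sigma_i}{d\ln A}\le\frac{2K}{g},\qquad \sigma_i(A)=\frac gK+O(\gamma W). \tag{10}
$$
Since $\sigma_i(\overline A_i)=\theta_i$, it follows that
$$
0\le\ln(\overline A_i/B)\le3\bigl(\gamma(z_i-z_i^0)+\beta\bigr). \tag{11}
$$
Thus $\ln(\overline A_i/A^\circ)=O(\mu/K^2)$. For small $\mu$ this gives
$$
\overline A_i<\min\{\Lambda,\,A^\circ e^{\delta_0}\},\qquad
\underline A_i\le e^{-g/(2K)}\,\overline A_i<A^\circ .
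$$
Also $a_i=\overline A_i/\theta_i^{r_i-1}\in[A^\circ,3A^\circ]$, because $1/e<\theta_i^{r_i-1}<1$. This proves property 1.

The permitted values of $\theta$ form an interval of length $\beta/K$. Since $\sigma_i$ depends on $A$ and $a_i$ only through $A/a_i$, (5) shows that the permitted values of $\ln a_i$ form an interval of length at least $\beta g/(2K)$. Polynomial precision therefore suffices for the construction.

**Property 2.** Suppose $|J|=K$ and $\sum_{i\in J}z_i=Z$. The set $S=M\cup J$ is admissible throughout $[A^\circ,B]$. By (8) and (9),
$$
1-(K+1)\beta\le F_S(B)\le1 .
$$
By (10), $F_S(A^\circ)\ge F_S(B)+\delta/3\ge1$, since $(K+1)\beta\le2\mu\delta$. So $F_S=1$ somewhere in $[A^\circ,B]$, which gives a PNE.

**Property 3.** Suppose that $S=T\cup J$ is admissible at $A$ and $|F_S(A)-1|\le\beta$, where $T$ consists of old contestants and $J$ of new ones. We show that $J$ solves the instance. For small $\mu$ we have $\beta\le\eta_0$.

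The set $T$ is admissible at $A$ in $\mathcal G_0$. So $\Phi(A)\le F_T(A)\le1+\beta$, and (6) gives $A\ge A^\circ$. Also $J\neq\emptyset$, because $\mathcal G_0$ has no $\eta_0$-support. Hence $A\le\overline A_i$ for some new $i$. It follows that $\ln(A/A^\circ)=O(\gamma W)$ and that $T$ is admissible at $A^\circ$.

Each new share is at least $g/(2K)$, so $|J|=O(K)$. By (10),
$$
1+O(\beta)=F_S(A)=1-g\lambda_T+|J|\frac gK+O(K\gamma W).
$$
Therefore $\bigl||J|-K\lambda_T\bigr|=O(K^2\gamma W)=O(\mu)$, which is less than $c$ for small $\mu$. By (7), $T=M$ and $|J|=K$.

Since $|J|=K$, some $i\in J$ has $z_i^0=z_i$. For this $i$, (11) gives $A\le Be^{3\beta}$, and so $|\ln(A/B)|\le\delta$. Now (10) yields
$$
F_S(B)=1+O(K^2\delta).
$$
On the other hand, (8) and (9) give
$$
F_S(B)=1+\gamma\Bigl(\sum_{i\in J}z_i-Z\Bigr)+O(K\beta).
$$
The integer $\sum_{i\in J}z_i-Z$ is thus $O(K^2\delta/\gamma)=O(\mu)$. For small $\mu$ it is zero. ∎

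### C.3 Proof of Theorem 4

Take a Subset Sum instance with $N\ge3$ positive integers and target $Z$. Find a good $K>N$ by Lemma 4, and append $K$ zeros. The original instance has a solution if and only if some $K$ entries of the longer list sum to $Z$.

Set every $z_i^0=0$. Only $N<K$ indices have $z_i^0\neq z_i$, so Lemma 5 applies. All the new contestants share one elasticity in $(1,3/2]$. ∎

The proof allows us to keep the new exit thresholds below any fixed $\Lambda>A^\circ$. By taking $K$ large, we can also keep the new elasticity below any fixed number greater than $1$.

### C.4 Proof of Corollary 2

**Part 1.** Fix a rational $r$ with $1<r\le\min\{2,1+\xi\}$. Let $\mathcal G_0$ consist of two contestants with elasticity $r$ and rational efficiencies $a_2<(r-1)a_1$. It has no PNE by Theorem 2. Apply Theorem 4 with $K$ large.

**Part 2.** Let $A^*=3/64$. Take $(a_1,r_1)=(1/4,2)$, so that $\sigma_1(A^*)=3/4$ and $A^*<\underline A_1=1/16$.

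Take $r_2=21/20$, and choose $a_2$ so that $\sigma_2(A^*)=1/4$. Since $1/4>4\theta_2=4/21$, Lemma 3 gives $A^*<\underline A_2$. The relative rank of these two contestants will not matter.

Put $Y=y_1+y_2$. Then $Y(A^*)=A^*$, and by (4),
$$
Y'(A^*)=\frac{1/2}{5/6}-\frac{1/2}{6/7}=\frac1{60}>0 .
$$
The shares are strictly decreasing, so $F_{\{1,2\}}<1$ above $A^*$. For $B$ slightly above $A^*$ we therefore have
$$
A^*<Y(B)<B<\min\{\underline A_1,\underline A_2\}.
$$
Add a third contestant with $\overline A_3=B$ and $\underline A_3\in(A^*,Y(B))$. Its elasticity $B/\underline A_3$ lies in $(1,4/3)$. Then
$$
\overline A_3<\min\{\underline A_1,\underline A_2\},\qquad
F_{\{1,2\}}(\underline A_3)<1,\qquad
F_{\{1,2,3\}}(\overline A_3)=\frac{Y(B)}B+1-\frac{\underline A_3}{B}>1 .
$$
These inequalities are strict, so they survive perturbing $a_2,a_3,r_3$ to rationals. Call the resulting contest $\mathcal G_0$.

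The second inequality shows that $\{1,2\}$ coexists but is not a $0$-support. Any other $0$-support would contain $3$, since a PNE has at least two active contestants. By the first inequality it would equal $\{1,2,3\}$, and the third inequality rules this out. So $\mathcal G_0$ has no PNE.

Finally, $\Phi(\underline A_3)<1$, so $A^\circ\le\underline A_3$. Apply Theorem 4 with $\Lambda=\overline A_3$. The new contestants rank below the original three, so the first two leaders still coexist. ∎

### C.5 Proof of Corollary 3

Suppose some extension $\mathcal G_0$ has no PNE, and let $A^\circ$ be as in (6). If $A^\circ<U$, then Theorem 4 with $\Lambda=U$ gives NP-hardness within the class.

Now suppose $A^\circ\ge U$. For $A$ just below $U$, the set $M(A)$ contains only members of $\mathcal H$, and $\Phi(A)>1$. By monotonicity, at every $A<U$ the members of $\mathcal H$ who must participate already have total share above $1$.

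A PNE of any extension therefore has $A\ge U$, where all added contestants are inactive. The same efforts would then form a PNE of $\mathcal G_0$, whose added contestants have entry thresholds below $U$. This is a contradiction, so no extension has a PNE. ∎

### C.6 Proof of Theorem 5

The $K$-SUM problem asks whether some $K$ of $N$ given integers sum to a given target. By shifting, we may assume that all numbers are nonnegative. The problem is W[1]-hard in $K$ (Downey and Fellows, 1995). Under ETH it has no $N^{o(K)}$-time algorithm, even for numbers of $O(K\log N)$ bits (Pătraşcu and Williams, 2010).

Let $\mathcal G_0$ consist of two contestants with $r=2$, $a_1=2$ and $a_2=1$. They do not coexist, so there is no PNE. Here $A^\circ=\underline A_2$ and $M=\{1\}$. The only other set admissible at $A^\circ$ is $\{1,2\}$, and $\lambda_{\{1,2\}}<0$. Hence every $K\ge4$ is good.

Apply Lemma 5 with $z_i^0=z_i$. The resulting contest has $N+2$ contestants, all elasticities in $(1,2]$, and spread $\rho=\Theta(K)$. A yes-instance gives a PNE, and a no-instance gives no $\beta$-support. So an algorithm for existence, or for Search with $\eta=\beta$, decides $K$-SUM.

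This is a parameterized reduction, which proves W[1]-hardness. For numbers of $O(K\log N)$ bits, the contest and $\beta$ have total length $N^{O(1)}$, which proves the ETH bound. ∎
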